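# Cluster-Aided Predictions in Logarithmically Many Gibbs Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures allow a mobility predictor to pool the short trajectories of many users. Their guarantees concern the exact posterior, whereas implementations such as CAMP stop a collapsed Gibbs sampler after $M$ sweeps. We determine how $M$ must grow with the number $N$ of users, for the random-scan sampler and trajectories of bounded length on a fixed set of locations. For every population, $O(\log N)$ sweeps bring the sampler to the global maximum of the likelihood per user, up to a vanishing error. No separation, identifiability or warm start is assumed, and the population need not have finitely many clusters. A local optimum lying $\Delta$ below the maximum delays the sampler by at most $(1+o(1))\log N/(e^\Delta-1)$ sweeps. For generic populations, $O(\log N)$ sweeps give Kullback–Leibler error $O(\log^2N/N)$. Conversely, below an explicit multiple of $\log N$ sweeps, CAMP asymptotically fits one Markov chain to everybody, even when it re-estimates its prior.

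## I. Introduction

A user who has been observed only briefly is hard to predict from her own history. Jeong, Leconte and Proutiere [1] proposed to borrow the histories of similar users. Their predictor, CAMP, models each user by a Markov chain and clusters the chains with a Dirichlet process (DP) mixture. They proved that, as the population grows, the exact posterior recovers the Bayes predictor as far as short trajectories identify it.

CAMP does not compute that posterior. It places all users in one cluster, runs the standard collapsed Gibbs sampler [2], [3] for $M$ sweeps, and averages $B$ such runs. The procedure is carried out in $K$ rounds, with the prior re-estimated between rounds. How to choose $M$, $B$ and $K$ is left open in [1]. The question arises whenever a DP mixture is fitted by Gibbs sampling, and there are two reasons for pessimism. Mixture likelihoods have bad local maxima [10], and cluster sizes can take order $N$ sweeps to equilibrate even without data [8].

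We show that the right order is $\log N$. Our contributions are as follows.

- We prove that the fixed points of the EM algorithm, with any number of components, have only finitely many likelihood values. The sampler leaves each suboptimal value within an explicit multiple of $\log N$ sweeps. It therefore approaches the global maximum in $O(N\log N)$ single-user updates, from any partition with at most $\sqrt N$ clusters.
- For generic populations, we show that $O(\log N)$ sweeps attain the parametric rate up to a factor $\log^2N$. For all populations, they give CAMP with $K=1$ the guarantee proved in [1] for the exact posterior, up to a Monte Carlo error $B^{-1/2}$.
- We prove that order $\log N$ sweeps are necessary, for all fixed $B$ and $K$, unless a single chain explains the population. In an example, the upper and lower constants coincide.

The proof follows the large and the small clusters separately. Large clusters move essentially as in EM, and may stall. While they stall, we show that the environment seen by a small cluster varies little in total. A well-placed small cluster then keeps its advantage and grows exponentially, which cannot last for more than order $\log N$ sweeps.

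## II. Related Work

Petrone, Roberts and Rosenthal [4] prove uniform ergodicity of Gibbs samplers for DP mixtures and leave sharper quantitative bounds open. For finite mixtures, [5] gives lower bounds on mixing times, [6] analyses a specially designed polynomial-time sampler, and [7] treats a mean-field scaling. In [8], cluster frequencies under the prior are shown to diffuse on the scale of $N$ sweeps. The closest work in spirit is [9], which shows that slowly mixing chains can solve inference problems in polynomial time. To our knowledge, no earlier result gives consistency of a DP mixture sampler after a polylogarithmic number of sweeps.

Gradient flows on measures [11], [12] are known to reach global optima when they start from full support and converge. Here the sampler may start from one atom, and convergence has to be proved. Dedicated algorithms for mixtures of Markov chains [13], [14] assume finitely many separated chains and sufficiently long trajectories.

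We borrow four ideas: the gradient function and the Carathéodory reduction for mixture likelihoods [15], the free energy of EM [16], Łojasiewicz's finite-length argument [17], and the invasion of a population by a fit mutant in logarithmic time [18]. Unlike a mutant of fixed type, a cluster changes its parameter as it grows. Controlling this change is the main step.

## III. Models and Objectives

### A. Collected Data

There are $L$ locations and a set $E$ of allowed transitions, with or without loops. Let $E_i\ne\emptyset$ be the set of transitions leaving $i$. In a formula containing both $e$ and $i$, the location $i$ is the origin of $e$.

User $u\in\{1,\dots,N\}$ has a trajectory $x^u$ in a fixed finite set $\mathcal X$. Trajectory $x$ uses transition $e$ exactly $a_e(x)$ times, and has at most $\bar a$ transitions, where $\bar a\ge1$. For $z\in\mathbb R^{\mathcal X}$, write
$$|z|=\sum_x|z_x|,\qquad z[e]=\sum_xa_e(x)z_x,\qquad z[i]=\sum_{e\in E_i}z[e].$$
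Let $N_x$ be the number of users with trajectory $x$, and let $\hat p_x=N_x/N$. We assume only that, for a fixed probability vector $p$ with positive entries and all large $N$,
$$|\hat p-p|\le N^{-1/10}.\tag{1}$$

### B. Mobility Models

Let $\Theta$ be the set of transition kernels on $E$. For $\theta\in\Theta$ and a distribution $G$ on $\Theta$, set
$$f_x(\theta)=\prod_e\theta_e^{a_e(x)},\qquad \Phi_x(G)=\int f_x\,dG,\qquad \ell(G)=\sum_xp_x\log\Phi_x(G),\qquad v^*=\max_G\ell(G).$$

In the *population model*, the kernels of the users are i.i.d. from an arbitrary distribution $\mu$. Their pairs (initial location, length) are i.i.d. with finite support, independently of the kernels. Write $P_\mu$ for the law of one observed trajectory. With $p=P_\mu$ and $\mathcal X$ its support, (1) holds almost surely, and
$$v^*-\ell(G)=\mathrm{KL}(P_\mu\|P_G).$$

The analysis of the sampler uses only that $f_x$ is a monomial on a product of simplices. It applies equally to mixtures of higher-order chains, mixtures of multinomials, and latent class models.

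### C. Likelihood Landscape and Objectives

For $G$ with $\Phi(G)>0$, define $h_x(\theta)=p_xf_x(\theta)/\Phi_x(G)$ and $r_G(\theta)=|h(\theta)|$. An EM step multiplies the weight of $\theta$ by $r_G(\theta)$ and replaces $\theta_e$ by $h[e]/h[i]$. We measure the distance from a fixed point by
$$\sigma(G)^2=\int\Big\{(r_G(\theta)-1)^2+\sum_e\frac{(h[e]-\theta_eh[i])^2}{\theta_e}\Big\}\,G(d\theta).\tag{2}$$
The integrand is a polynomial in $\theta$, because $\theta_e$ divides $h[e]$. Call $G$ *stationary* if $\sigma(G)=0$, and let $\mathcal V$ be the set of values of $\ell$ at stationary distributions. For $v\in\mathcal V$, put
$$\gamma(v)=\inf\{\max_\theta r_G(\theta)-1:\ \sigma(G)=0,\ \ell(G)=v\}.$$
Finally, let $\kappa=(\min_xp_x/(2\bar a+2L))^{\bar a}$ and $\mathcal G=\{G:\min_x\Phi_x(G)\ge\kappa\}$.

**Lemma 1.** All stationary distributions lie in $\mathcal G$. The set $\mathcal V$ is finite and contains $v^*$, and $\gamma(v)\ge e^{v^*-v}-1$. There are $\beta\in[1/2,1)$ and $C<\infty$ such that
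$$\operatorname{dist}(\ell(G),\mathcal V)^\beta\le C\sigma(G)\quad\text{for all }G\in\mathcal G.\tag{3}$$

*Proof.* See Appendix A. ∎

Our objective is to bound the time that the sampler needs to cross the suboptimal levels. The relevant constant is
$$T^*=\sum_{v\in\mathcal V\setminus\{v^*\}}\frac1{\gamma(v)}\ \le\sum_{v\in\mathcal V\setminus\{v^*\}}\frac1{e^{v^*-v}-1}<\infty.$$

## IV. Bayesian Non-parametric Inference

### A. The Gibbs Sampler

The DP prior has concentration $\alpha>0$ and base measure $G_0$. Unless stated otherwise, $\alpha$ is fixed and $G_0$ is uniform on $\Theta$.

A cluster $c$ is described by the vector $n_c\in\mathbb N^{\mathcal X}$ counting the trajectories of its members. Let $1_x$ be a unit vector, and define
$$m(n)=\int\prod_xf_x^{n_x}\,dG_0,\qquad W_x(n)=|n|\,\frac{m(n+1_x)}{m(n)}.$$
An *update* chooses a user uniformly at random and removes her from her cluster. If her trajectory is $x$, she joins cluster $c$ with probability proportional to $W_x(n_c)$, or opens a new cluster with probability proportional to $\alpha m(1_x)$. A *sweep* consists of $N$ updates, and we allow $M$ to be any multiple of $1/N$. This is the random-scan form of the sampler in [1], which is Algorithm 3 of [3].

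Under the uniform base measure, the posterior mean of the kernel of a cluster is $\bar\theta_e(n)=(n[e]+1)/(n[i]+|E_i|)$. The population fitted after $M$ sweeps is
$$\widehat G_M=\sum_c\frac{|n_c|}N\,\delta_{\bar\theta(n_c)}.$$

### B. CAMP

Each of the $K$ rounds makes $B$ independent runs of $M$ sweeps from the one-cluster partition. Between rounds, the prior is updated in the manner of [19]. The base measure becomes the average over runs of $\sum_c(|n_c|/N)\,G_0(\cdot\mid n_c)$, where $G_0(\cdot\mid n)$ is the posterior given the counts $n$. The new $\alpha$ makes $\sum_{l=1}^N\alpha/(\alpha+l-1)$ equal to the average number of clusters, with $\alpha=0$ if that average is one.

The output $\hat\theta^u$ is the posterior mean kernel of the cluster of $u$, averaged over the runs of the last round.

## V. Consistency After Logarithmically Many Sweeps

Probabilities refer to the sampler, given the data. "With high probability" means with probability tending to one as $N\to\infty$.

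**Theorem 2.** Assume (1), and start from any partition with at most $\sqrt N$ clusters. For every $\delta>0$ there is $C_\delta$ such that, with high probability,
$$v^*-\ell(\widehat G_M)\le C_\delta\Big(\frac1M+N^{-1/20}\Big)\quad\text{for all }M\in[(T^*+\delta)\log N,\ N^{1/4}].$$

The error is usually much smaller. Let $d=|\mathcal X|+2$, and write a distribution with at most $d$ atoms as
$$G=\sum_{l=1}^dw_l^2\,\delta_{\theta^l},\qquad\theta^l_e=z_{l,e}^2.$$
The coordinates $(w,z)$ range over a product $\mathbb M$ of unit spheres. Thus $\Phi$ maps $\mathbb M$ smoothly into the affine hull of the convex set $\mathcal M=\{\Phi(G)\}$. Call $p$ *regular* if the unique maximizer $q^*$ of $\sum_xp_x\log q_x$ over $\mathcal M$ is a regular value of this map.

Suppose that, in the population model, $\mathcal X$ contains all allowed trajectories with the possible initial locations and lengths. Then $q^*=\Phi(\mu)$. By Sard's theorem, regularity holds for Lebesgue-almost every value of $\Phi(\mu)$ in $\mathcal M$.

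**Theorem 3.** Assume (1), let $p$ be regular, and start from one cluster. For every sufficiently large constant $A$ and $M=\lceil A\log N\rceil$,
$$v^*-\ell(\widehat G_M)=O_P\Big(\frac{\log^2N}N+|\hat p-p|^2\Big).$$

In the population model this is $O_P(\log^2N/N)$. Only $O(\log N)$ clusters are opened, so the run costs $O(N\log^2N)$ arithmetic operations.

We turn to predictions. Write $E_\nu[\theta_e\mid x]=\int\theta_ef_x\,d\nu/\Phi_x(\nu)$.

**Theorem 4.** In the population model, run CAMP with $K=1$ and $(T^*+\delta)\log N\le M\le N^{1/4}$. For almost every data sequence, every user $u$ and every transition $e$, we have $\operatorname{Var}\hat\theta^u_e\le1/(4B)$ and
$$\limsup_{N\to\infty}\big|\mathbb E\hat\theta_e^u-E_\mu[\theta_e\mid x^u]\big|\le\sup_{\nu:P_\nu=P_\mu}\big|E_\nu[\theta_e\mid x^u]-E_\mu[\theta_e\mid x^u]\big|.\tag{4}$$

The right side is the bound obtained in [1] for the exact posterior. It vanishes for the next move of $u$ whenever longer trajectories from the same initial location occur in the population. In that case, $E_\nu[\theta_e\mid x^u]$ is a ratio of two probabilities determined by $P_\nu$.

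For the converse, call location $i$ *active* if $p[i]>0$. The best single chain is $\theta^\circ_e=p[e]/p[i]$ at active locations; its other rows are irrelevant. It is the limit of the pooled baseline called AGG in [1]. Let $\gamma^\circ=\max_\theta r_{\delta_{\theta^\circ}}(\theta)-1$.

**Theorem 5.** Assume (1) and $\ell(\delta_{\theta^\circ})<v^*$, so that $\gamma^\circ>0$. Fix $B$, $K$ and $\delta\in(0,1)$, and let $M\le(1-\delta)\log N/\gamma^\circ$. With high probability, every run of CAMP ends with all but $N^{1-\delta/2}$ users in one cluster. For every user $u$ and every $e$ leaving an active location, $\hat\theta_e^u\to\theta_e^\circ$ in probability.

*Proofs.* See Appendices B–E. ∎

## VI. An Example with an Exact Threshold

Suppose that a fraction $\pi\in(0,1/2)$ of users has the trajectory $x=(1,2,1,2,1)$, and the others have $x'=(1,3,1,3,1)$. Everyone commutes deterministically between home and a workplace.

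Let $G$ be stationary, and put $a=\pi/\Phi_x(G)$ and $a'=(1-\pi)/\Phi_{x'}(G)$. On the support of $G$, stationarity gives $h_x+h_{x'}=1$, $\theta_{12}=h_x$ and $\theta_{13}=h_{x'}$. It also gives $\theta_{21}=1$ if $h_x>0$, and $\theta_{31}=1$ if $h_{x'}>0$. Hence $h_x\in\{0,1/a\}$ and $h_{x'}\in\{0,1/a'\}$.

If both are positive at one support point, then $a,a'>1$, so both are positive throughout the support. Since $\int h_x\,dG=\pi$, this is the pooled fit. Otherwise $G$ is optimal. There is thus one suboptimal level, and $T^*=1/\gamma^\circ=\pi/(1-\pi)$.

For moves from home, the right side of (4) is zero and the Bayes probabilities are 0 or 1. By Theorems 4 and 5, the limiting accuracy of CAMP with $K=1$ jumps from $1-\pi$ to $1$ at
$$M=(1+o(1))\,\frac{\pi}{1-\pi}\log N.$$

## VII. Concluding Remarks

For consistent predictions, one round, a slowly growing number of runs, and order $\log N$ sweeps suffice. No fixed number of extra runs or rounds compensates for $M=o(\log N)$.

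The results hold for a fixed set of locations and bounded lengths. The constant $T^*$ depends on the population, and the wait for a well-placed small cluster, although bounded in $N$, may be very long when $L$ is large. We do not claim that the chain has mixed. Deterministic scans, the all-singletons start and continuous observations are not covered.

## Appendix

Unless indicated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $(E,\mathcal X,p,\alpha)$, and $N$ is large. The symbols $\hat\ell$ and $\hat\sigma$ denote $\ell$ and $\sigma$ with $\hat p$ in place of $p$. On $\mathcal G$,
$$|\hat\ell-\ell|+|\hat\sigma^2-\sigma^2|\le C|\hat p-p|.\tag{5}$$

### A. Proof of Lemma 1

Let $G$ be stationary. For $G$-almost every $\theta$, we have $|h|=1$ and $h[e]=\theta_eh[i]\le\bar a\theta_e$. Thus $f_x(\theta)\ge(h_x/\bar a)^{\bar a}$. Since $\int h_x\,dG=p_x$, Jensen's inequality gives $G\in\mathcal G$.

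The function $\ell$ is real-analytic on $\mathbb M\cap\{\Phi>0\}$. Its Riemannian gradient has components
$$2w_l(r_G(\theta^l)-1)\qquad\text{and}\qquad 2w_l^2(h[e]-\theta^l_eh[i])/z_{l,e},$$
with $h$ evaluated at $\theta^l$. Hence $\|\nabla\ell\|\le2\sigma$, and $\nabla\ell=0$ exactly when $\sigma=0$.

The integrand in (2) depends on $G$ only through $\Phi(G)$. Freeze it, and apply Carathéodory's theorem to this function together with the functions $f_x$. We obtain:

**(R)** Every $G\in\mathcal G$ has the same $\Phi$ and the same $\sigma$ as some point of $\mathbb M$.

Łojasiewicz's inequality [17] states that each critical point $z_0$ of a real-analytic function $\ell$ has a neighbourhood on which $|\ell-\ell(z_0)|^\beta\le C\|\nabla\ell\|$, for some $\beta\in[1/2,1)$. All critical points in this neighbourhood therefore have the same value. Near a non-critical point, $\|\nabla\ell\|$ is bounded below. Cover the compact set $\mathbb M\cap\{\Phi\ge\kappa\}$ by finitely many such neighbourhoods, and take the largest $\beta$. Together with (R), this proves that $\mathcal V$ is finite and that (3) holds.

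A maximizer of $\ell$ can be represented in $\mathbb M$, where it is critical. So $v^*\in\mathcal V$. Finally, if $G^*$ is a maximizer, Jensen's inequality gives
$$\max_\theta r_G\ge\int r_G\,dG^*=\sum_xp_x\frac{\Phi_x(G^*)}{\Phi_x(G)}\ge e^{v^*-\ell(G)}.\qquad∎$$

### B. Proof of Theorem 2

We let each user update at the times of a rate-one Poisson process. Update number $NM$ then occurs at time $(1+o_P(1))M$, uniformly over $M\ge1$, so it suffices to work in continuous time. We write $\mathcal DY$ for the drift of a process $Y$. Each new cluster receives a fresh label.

For $n\ne0$, define
$$V_x(n)=|n|f_x(\bar\theta(n)),\qquad\omega(n)=\frac{(|n|-1)!\,m(n)}{\prod_xn_x!},$$
and put $\omega(0)=1$. For a partition with fitted population $\widehat G$, set
$$q_x=\Phi_x(\widehat G)=\frac1N\sum_cV_x(n_c),\qquad Q_x=\alpha m(1_x)+\sum_cW_x(n_c),\qquad\lambda_x=\log\frac{N_x}{Q_x},$$
$$b_{c,x}=e^{\lambda_x}W_x(n_c),\qquad\tilde b_{c,x}=\frac{\hat p_x}{q_x}V_x(n_c),\qquad n^+_{c,x}=n_{c,x}+1.$$
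For an empty label, $n,V,W,b,\tilde b$ are zero. The vector $\lambda$ is the environment through which clusters interact. The number $b_{c,x}$ is approximately the rate at which users with trajectory $x$ choose $c$.

**Lemma 6.** Let $n,n'\ne0$.

(a) We have
$$\log\frac{W_x(n)}{V_x(n)}=O\Big(\frac1{n_x+1}\Big),\qquad\log\frac{V_x(n)}{V_x(n')}=O\Big(\frac{|n-n'|}{\min(n_x,n'_x)+1}\Big).$$

(b) Up to $O(\log(|n|+1))$, the quantity $\log\omega(n)$ equals both
$$\sum_xn_x\log\frac{V_x(n)}{n_x}\qquad\text{and}\qquad\max_\theta\sum_xn_x\log\frac{|n|f_x(\theta)}{n_x}.$$
In particular, $|\log\omega(n)|\le C|n|$.

(c) For every partition, $\widehat G\in\mathcal G$ and $\lambda=O(1)$. The numbers $b_{c,x},\tilde b_{c,x},W_x(n_c),V_x(n_c)$ are within constant factors of each other, and are $O(|n_c|)$.

*Proof.* The Dirichlet integral gives
$$m(n)=\prod_i\frac{(|E_i|-1)!\prod_{e\in E_i}n[e]!}{(n[i]+|E_i|-1)!}.$$
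So $W_x$ is obtained from $V_x$ by replacing powers of $n[e]+1$ and $n[i]+|E_i|$ by rising factorials. There are at most $2\bar a$ such factors. Each is at least $n_x+1$, and changes by at most $\bar a|n-n'|$ when $n$ is replaced by $n'$. Also $|n|\ge(n_x+1)/2$. This proves (a).

Stirling's formula gives the second expression in (b), whose maximum is attained at $\theta_e=n[e]/n[i]$. Using $\bar\theta(n)$ instead loses at most $\sum_in[i]\log(1+|E_i|/n[i])\le|E|$.

For (c), note that $f_x(\bar\theta(n))\ge(n_x/((\bar a+L)|n|))^{\bar a}$. Average with weights $|n_c|/N$ and apply Jensen's inequality to get $q_x\ge\kappa$. By (a), $N/C\le Q_x\le N+\alpha$. The other claims follow. ∎

**Lemma 7.** New clusters open at rate $O(1)$. A nonempty cluster $c$ changes at rate $O(|n_c|)$, and each change alters $\log\omega(n_c)$ by $O(\log(|n_c|+1))$. Moreover,
$$\mathcal Dn_{c,x}=b_{c,x}-n_{c,x}+O(1),$$
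$$\mathcal D\log\omega(n_c)=\sum_x(b_{c,x}-n_{c,x})\log\frac{W_x(n_c)}{n^+_{c,x}}+O(\log(|n_c|+1)).$$

*Proof.* When a user with trajectory $x$ is removed from $c'$, the normalizing constant is
$$Q'_x=Q_x-W_x(n_{c'})+W_x(n_{c'}-1_x).$$
By Lemma 6(a), $|Q'_x-Q_x|\le CW_x(n_{c'})/n_{c',x}$. Replacing $Q'_x$ by $Q_x$ changes the probabilities of the destinations other than $c'$ by at most $|Q'_x-Q_x|/Q_x$ in total. Multiplying by $n_{c',x}$ and summing over $c'$ and $x$, we see that the rates of all moves change by $O(1)$ in total.

After this replacement, clusters open at rate $\sum_xe^{\lambda_x}\alpha m(1_x)=O(1)$. Cluster $c$ gains a trajectory $x$ at rate $b_{c,x}(1-n_{c,x}/N_x)$, and loses one at rate $n_{c,x}(1-b_{c,x}/N_x)$. The difference is $b_{c,x}-n_{c,x}$.

A gain increases $\log\omega$ by $\log(W_x(n_c)/n^+_{c,x})=O(\log(|n_c|+1))$. By Lemma 6(a), a loss decreases it by the same amount up to $O(1/n_{c,x})$. For a singleton, both amounts are $O(1)$. Losses occur at rate at most $n_{c,x}$, so this discrepancy contributes $O(1)$ to the drift. ∎

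For a partition with $k$ clusters, define the following quantities, with sums over nonempty clusters:
$$F=\frac1N\sum_c\log\omega(n_c)+\sum_x\hat p_x\log\hat p_x,\qquad\chi=\frac{k\log N}N,$$
$$J=\frac1N\sum_{c,x}(b_{c,x}-n^+_{c,x})\log\frac{b_{c,x}}{n^+_{c,x}},\qquad I=\frac1N\sum_{c,x}n_{c,x}\log\frac{n_{c,x}}{\tilde b_{c,x}}.$$
The free energy $F$ is bounded, and $J\ge0$. Since $\sum_c\tilde b_{c,x}=N_x$, the quantity $I$ is a Kullback–Leibler divergence. Put $\zeta=N^{-1/10}$ and $\rho=\sqrt{J+\zeta}$.

**Lemma 8.** For every partition,
$$\mathcal DF=J+O(\chi),\qquad F=\hat\ell(\widehat G)-I+O(\chi),\tag{6}$$
$$|\lambda-\log(\hat p/q)|+I+\hat\sigma(\widehat G)^2\le C(J+\chi).\tag{7}$$
If $k\le2\sqrt N$, then
$$\operatorname{dist}(F,\mathcal V)^\beta+\frac1N\sum_c|b_c-n_c|\le C\rho.\tag{8}$$
For two labelled partitions, each with at most $2\sqrt N$ clusters,
$$|\lambda-\lambda'|\le C\Big(\rho+\rho'+\frac1N\sum_c|n_c-n'_c|\Big).\tag{9}$$

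*Proof.* Unindexed sums run over $(c,x)$. We have $\sum_c(b_{c,x}-n_{c,x})=O(1)$ and $\log(b/n^+)=O(\log N)$. Summing Lemma 7 therefore gives the first part of (6). Summing Lemma 6(b) gives the second.

*Proof of (7).* The inequality $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$ yields
$$\sum(\sqrt b-\sqrt{n^+})^2\le NJ/4.\tag{10}$$
By Lemma 6, $|W-V|\le Cb/n^+\le C\{1+(\sqrt b-\sqrt{n^+})^2\}$. Thus $|Q_x/N-q_x|\le C(J+\chi)$, which bounds the first term of (7).

Next,
$$NI\le\sum n\log(n^+/b)+\sum n\log(b/\tilde b).$$
The second sum is $O(N(J+\chi))$, by Lemma 6(a) and the bound just proved. The first equals
$$\sum(b-n)\log(b/n^+)-\sum b\log(b/n^+)\le NJ+O(N\chi)+\sum(n^+-b),$$
and $\sum(n^+-b)=O(k)$. This bounds $I$.

For the last term of (7), fix a cluster and let $H=\sum_x(\sqrt{\tilde b_x}-\sqrt{n_x})^2$. At its atom $\bar\theta$, the vector $h$ computed with $\hat p$ is $\tilde b/|n|$. Put $D_e=\tilde b[e]-n[e]-1$. Then
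$$\tilde b[e]-\bar\theta_e\tilde b[i]=D_e-\bar\theta_e\sum_{e'\in E_i}D_{e'}.$$
Since $f_x(\bar\theta)\le\bar\theta_e$ whenever $x$ uses $e$, we have $\tilde b[e]+n[e]+1\le C|n|\bar\theta_e$. Cauchy–Schwarz gives
$$D_e^2\le C(H+1)|n|\bar\theta_e,\qquad(|\tilde b|-|n|)^2\le CH|n|.$$
The cluster thus contributes at most $C(H+1)/N$ to $\hat\sigma^2$. The sum of $H$ over clusters is at most $NI$, which completes (7).

*Proof of (8).* Now $\chi\le\zeta$. By (3) and (5)–(7), $\operatorname{dist}(F,\mathcal V)\le C\rho^{1/\beta}+C\rho^2$. As $F$ is bounded and $\beta\ge1/2$, the first term is at most $C\rho$. The second is bounded by (10) and Cauchy–Schwarz.

*Proof of (9).* Fix $(c,x)$, and suppose that $\Delta=|n_c-n'_c|\ge1$. We claim that
$$|V-V'|\le C(\Delta+|\tilde b-n_x|+|\tilde b'-n'_x|).$$
If $\min(n_x,n'_x)\ge\Delta$, Lemma 6(a) gives $|V-V'|\le CV\Delta/n_x$, and $V\le C(n_x+|\tilde b-n_x|)$. Otherwise $n_x,n'_x\le2\Delta$, and we use $V+V'\le C(\tilde b+\tilde b')$. This proves the claim. Sum it over $c$, and apply Pinsker's inequality $\sum|\tilde b-n|\le N\sqrt{2I}$, to bound $|q-q'|$ by the right side of (9). Finally, (7) and boundedness give $|\lambda-\log(\hat p/q)|\le C\rho$. ∎

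Let $T_0$ be the minimum of $2N^{1/4}$ and the first time at which more than $2\sqrt N$ labels have been used, or one of the following fails:
$$\Big|F(t)-F(0)-\int_0^tJ\Big|\le\zeta,\qquad\sum_c\Big|n_c(t)-n_c(0)-\int_0^t(b_c-n_c)\Big|\le N\zeta.\tag{11}$$
Then $T_0=2N^{1/4}$ with high probability. Indeed, only $O_P(N^{1/4})$ clusters are opened. In the first expression of (11), the accumulated drift error is $O(N^{-1/4}\log N)$. The martingale part has variance $O(N^{-3/4}\log^2N)$, and Doob's inequality applies.

In the second expression, the drift error is $O(N^{3/4})$. There are $O(\sqrt N)$ martingales, of total variance $O(N^{5/4})$. By Doob's inequality and Cauchy–Schwarz, the sum of their maxima has expectation $O(N^{7/8})=o(N\zeta)$.

In particular, $F$ never decreases by more than $2\zeta$ before $T_0$. Fix $v\in\mathcal V\setminus\{v^*\}$ and $\eta>0$, with $4\eta$ smaller than every gap in $\mathcal V$. The *plateau* at $v$ is the interval $[t_0,t_1)$, where
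$$t_0=T_0\wedge\inf\{t:F(t)\ge v-\eta\},\qquad t_1=T_0\wedge(t_0+\log^2N)\wedge\inf\{t:F(t)>v+\eta\}.$$
We smooth the environment by setting
$$\bar\lambda(t)=\int_{t-1}^t\lambda(s)\,ds,\qquad\varepsilon(t)=|\lambda(t)-\bar\lambda(t)|+\Big|\frac{d\bar\lambda}{dt}(t)\Big|.$$

**Lemma 9.** Let $\xi>0$. For all small enough $\eta$ and then all large $N$, every sample path with $t_1>t_0+1$ satisfies
$$\int_{t_0+1}^{t_1}(\rho+\varepsilon)\,dt\le\xi.$$

*Proof.* The function $A(t)=F(0)-v+\int_0^tJ$ is nondecreasing, and is within $\zeta$ of $F-v$. On the plateau, $|A|\le3\eta$, and (8) gives $|A|^\beta\le C\rho$. Since $\rho\le J/\rho+\sqrt\zeta$ and $A'=J$,
$$\int_{t_0}^{t_1}\rho\le C\int_{-3\eta}^{3\eta}|a|^{-\beta}\,da+\sqrt\zeta\log^2N\le C\eta^{1-\beta}+o(1).$$
For $t-1\le s\le t<T_0$, inequalities (8), (9) and (11) give
$$|\lambda(t)-\lambda(s)|\le C\Big(\rho(t)+\rho(s)+\int_{t-1}^t\rho\Big).$$
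Hence $\varepsilon(t)\le C(\rho(t)+\rho(t-1)+\int_{t-1}^t\rho)$. Integrate over $t$. ∎

**Lemma 10.** Let $0<g<\gamma(v)$. For all small enough $\eta$, with high probability,
$$t_1-t_0\le g^{-1}\log N+2\sqrt{\log N}.$$

*Proof.* *Step 1: the fitness of a cluster is almost increasing.* For a cluster with counts $n$ and size $R=|n|\ge2$, define
$$\Psi=\log\omega(n)+\langle n,\bar\lambda\rangle,\qquad y=\Psi/R,\qquad\varepsilon_1=\varepsilon+\frac{\log R}R.$$
We call $y$ the fitness. It is bounded, and $|b|\le CR$. Lemmas 6 and 7 give
$$\sum_xn_x\log\frac{b_x}{n_x^+}=Ry+O(R\varepsilon_1),\qquad\mathcal D\Psi=\sum_x(b_x-n_x)\log\frac{b_x}{n_x^+}+O(R\varepsilon_1).$$
The second identity includes the time derivative of $\bar\lambda$. Jensen's inequality applied to the first gives
$$\log(|b|/R)\ge y-C\varepsilon_1.\tag{12}$$
By the log-sum inequality and (12),
$$\sum_xb_x\log\frac{b_x}{n_x^+}\ge|b|\log\frac{|b|}{R+|\mathcal X|}\ge|b|y-CR\varepsilon_1.$$
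Since $\mathcal DR=|b|-R+O(1)$, we obtain $\mathcal D\Psi-y\,\mathcal DR\ge-CR\varepsilon_1$.

Jumps occur at rate $O(R)$. Each changes $y$ by $(\Delta\Psi-y\Delta R)/R+O(R^{-2}\log R)$, and changes $\log R$ by $\Delta R/R+O(R^{-2})$. Using (12) again, we find a constant $C_1\ge1$ such that
$$\mathcal Dy\ge-C_1(\varepsilon+R^{-1/2}),\qquad\mathcal D\log R\ge e^y-1-C_1(\varepsilon+R^{-1/2}).\tag{13}$$
The martingale parts of $y$ and $\log R$ accumulate variance at rate $O(R^{-1}\log^2R)=O(R^{-1/2})$.

*Step 2: a fit cluster appears.* Put $y_0=\log(1+g)$. Choose $\delta_0\in(0,1/4]$ with $y_0+6\delta_0\le\log(1+\gamma(v))$. Define
$$\Gamma(\lambda)=\max_\theta\sum_xe^{\lambda_x}f_x(\theta).$$
We work on the event $t_1>t_0+2$, and put $\lambda^0=\bar\lambda(t_0+2)$. By Lemma 9, $\rho+\varepsilon\le\xi$ at some time in $[t_0+1,t_0+2]$. At that time, by (5)–(7) and Lemma 9,
$$\sigma(\widehat G)+|\ell(\widehat G)-v|+|\lambda^0-\log(p/q)|\le C(\xi+\eta).$$
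The set $\mathcal G$ is weakly compact. The functions $\ell$, $\sigma$ and $\max r_G=\Gamma(\log(p/\Phi(G)))$ are continuous on it. By the definition of $\gamma(v)$, we can therefore choose $\xi$ and $\eta$ so small that
$$C_1\xi\le\delta_0,\qquad\log\Gamma(\lambda^0)\ge y_0+5\delta_0.$$

Let $\theta^*$ attain $\Gamma(\lambda^0)$. For a large constant $R_0$, set
$$n_x^*=\big\lfloor R_0e^{\lambda_x^0}f_x(\theta^*)/\Gamma(\lambda^0)\big\rfloor.$$
Then $R_0-|\mathcal X|\le|n^*|\le R_0$. By Lemma 6(b), the fitness of $n^*$ in the environment $\lambda^0$ is at least $\log\Gamma(\lambda^0)-O(\log R_0/R_0)\ge y_0+4\delta_0$. By Lemma 9, it is at least $y_0+3\delta_0$ at all later times on the plateau.

Every normalizing constant is at most $N+\alpha$. So, in every state, singletons with any prescribed trajectory open at a rate bounded below. Likewise, a cluster of size at most $R_0$ gains any prescribed trajectory at a rate bounded below, and its total jump rate is bounded above. These bounds depend on $R_0$ but not on $N$.

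Hence each unit interval has conditional probability bounded below of producing a cluster with counts exactly $n^*$. With high probability, such a cluster appears at a stopping time $s\in[t_0+2,\ t_0+2\sqrt{\log N}]$. If $s\ge t_1$, we are done.

*Step 3: the cluster grows until the plateau ends.* Otherwise, follow this cluster. Let $\tau$ be the minimum of $t_1$ and the first time $t\ge s$ at which
$$y<y_0\qquad\text{or}\qquad\log R<\log|n^*|+g(t-s)-1.$$
Then $\int_s^\tau R^{-1/2}\,dt\le CR_0^{-1/2}/g$. By Doob's inequality, outside an event of probability $O_{g,\delta_0}(R_0^{-1/2})$, both martingale parts stay within $\delta_0/2$ of their values at $s$ throughout $[s,\tau]$. For large $R_0$, Lemma 9 and (13) then give
$$y\ge y_0+\delta_0,\qquad\log R\ge\log|n^*|+g(t-s)-2\delta_0\qquad\text{on }[s,\tau].$$
By right-continuity, this forces $\tau=t_1$. Since $R\le N$, it follows that $t_1-s\le g^{-1}\log N$. The choice of $\eta$ did not depend on $R_0$. Let $N\to\infty$, and then $R_0\to\infty$. ∎

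*Proof of Theorem 2.* Apply Lemma 10 to every suboptimal level, with $g$ close to $\gamma(v)$ and a common small $\eta$. Let $\tau^*$ be the first time at which $F\ge v^*-\eta$.

Whenever $\operatorname{dist}(F,\mathcal V)\ge\eta/2$, inequality (8) bounds $J$ below by a positive constant. By (11), $\int_0^{T_0}J\le C$. Such times therefore have total length $O_\eta(1)$. Since $F$ cannot fall by more than $2\zeta$, with high probability every other time before $\tau^*\wedge T_0$ lies on a plateau. Consequently,
$$\tau^*\le(T^*+\delta/4)\log N\quad\text{with high probability}.$$

On $[\tau^*,T_0)$, the level nearest to $F$ is $v^*$. Put $a(t)=v^*-F(0)-\int_0^tJ$. By (8) and (11), $a^2\le C(J+\zeta)$. Thus $a$ is nonincreasing and $a'\le-a^2/C+\zeta$, which implies
$$a(t)\le\frac C{t-\tau^*}+C\sqrt\zeta.$$
By (5), (6) and (11), for $(T^*+\delta/2)\log N\le t<T_0$,
$$v^*-\ell(\widehat G_t)+I(t)\le C_\delta\big(1/t+N^{-1/20}\big).\tag{14}$$
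Since $I\ge0$, the theorem follows. ∎

### C. Proof of Theorem 3

Let $\hat v=\max\hat\ell$. By regularity and compactness, $q^*$ has a neighbourhood $U$ over which the differential of $\Phi$ on $\mathbb M$ is uniformly surjective.

Take $G\in\mathcal G$ with $q=\Phi(G)\in U$. Let $g$ be the gradient of $\sum_x\hat p_x\log q_x$ along the affine hull of $\mathcal M$. The reduction (R), applied with $\hat p$, gives $\|g\|\le C\hat\sigma(G)$. Strong concavity in $q$ gives $\hat v-\hat\ell(G)\le C\|g\|^2$. By (6) and (7), whenever $\Phi(\widehat G)\in U$,
$$\mathcal DF\ge(\hat v-F)/C_2-C\chi\tag{15}$$
for a constant $C_2$.

Return to discrete time, where the expected increment per update is $\mathcal DF/N$. Put $M_0=\lceil(T^*+1)\log N\rceil$. Strong concavity also gives
$$|\Phi(G)-q^*|^2\le C(v^*-\ell(G)).\tag{16}$$
By Theorem 2 and Lemma 7, with high probability $\Phi(\widehat G)\in U$ and $k\le C_A\log N$ at every update between sweeps $M_0$ and $M$. Let $\mathcal E_j$ be the event that this holds up to update $j$.

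For a suitable $C'_A$, the variable $Y=\hat v-F+C'_A\log^2N/N$ is nonnegative on $\mathcal E_j$ at updates $j$ and $j+1$, by (6). Hence (15) yields
$$\mathbb E[Y_{j+1};\mathcal E_{j+1}]\le\Big(1-\frac1{C_2N}\Big)\mathbb E[Y_j;\mathcal E_j]+O_A\Big(\frac{\log^2N}{N^2}\Big).$$
For $A\ge T^*+2+C_2$, iteration and (6) give $\hat v-\hat\ell(\widehat G_M)=O_P(\log^2N/N)$. Finally,
$$v^*-\ell(\widehat G_M)\le\hat v-\hat\ell(\widehat G_M)+C|\hat p-p|\,|\Phi(\widehat G_M)-q^*|.$$
By (16), the last term is at most $\frac12(v^*-\ell(\widehat G_M))+C|\hat p-p|^2$. ∎

### D. Proof of Theorem 4

The output is an average of $B$ independent variables in $[0,1]$, which gives the variance bound.

Put $x=x^u$. Users with the same trajectory are exchangeable under the sampler. Therefore
$$\mathbb E\hat\theta^u_e=\mathbb E\sum_c\frac{n_{c,x}}{N_x}\,\bar\theta_e(n_c).$$
By (14) and Pinsker's inequality, replacing $n_{c,x}$ by $\tilde b_{c,x}$ changes this expectation by $o(1)$. After the replacement, the sum is exactly $E_{\widehat G_M}[\theta_e\mid x]$.

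By Theorem 2, $\ell(\widehat G_M)\to v^*$ in probability. The maximizers of $\ell$ are exactly the distributions $\nu$ with $P_\nu=P_\mu$. Both $\ell$ and $G\mapsto E_G[\theta_e\mid x]$ are continuous on the compact set $\mathcal G$. Hence $|E_{\widehat G_M}[\theta_e\mid x]-E_\mu[\theta_e\mid x]|$ exceeds the right side of (4) by at most $o_P(1)$. This quantity is bounded, so we may take expectations. ∎

### E. Proof of Theorem 5

Let $U_\epsilon$ be the set of kernels within $\epsilon$ of $\theta^\circ$ on all active rows. Call a sequence of parameters $(G_0,\alpha)$ *tame* if $\alpha\le N^{o(1)}$ and $\liminf_NG_0(U_\epsilon)>0$ for every $\epsilon>0$. The parameters of the first round are tame. We analyse one run under tame parameters, in continuous time.

Suppose that a cluster $n$ contains all but at most $N^{1-\delta/2}+1$ users. Then $n_x=(1+o(1))Np_x$. Since every $\log f_x$ is nonpositive, the log-likelihood of the cluster is $(1+o(1))N\ell(\delta_\theta)$, uniformly in $\theta$. Outside $U_\epsilon$, the function $\ell(\delta_\theta)$ is bounded away from its maximum. Comparison with a much smaller $U_{\epsilon'}$ shows that, uniformly over such clusters,
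$$G_0(U_\epsilon\mid n)\to1,\qquad W_x(n)=(1+o(1))Nf_x(\theta^\circ).\tag{17}$$

Let $Z$ count the users outside the initial cluster, and stop when $Z\ge N^{1-\delta/2}$. For any cluster $n'$, the sum $\sum_xp_xW_x(n')/f_x(\theta^\circ)$ is $|n'|$ times a posterior mean of $r_{\delta_{\theta^\circ}}$. It is therefore at most $(1+\gamma^\circ)|n'|$. In the same way, $\sum_xp_xm(1_x)/f_x(\theta^\circ)\le1+\gamma^\circ$.

By (17), $Z$ increases at rate at most $(1+\gamma^\circ+o(1))(Z+\alpha)$, and decreases at rate $(1-o(1))Z$. For fixed $g>\gamma^\circ$, the stopped process $e^{-gt}(Z+C\alpha)$ is thus a nonnegative supermartingale. The probability of stopping by time $t$ is at most
$$C\alpha\,e^{gt}N^{\delta/2-1}.$$
This tends to zero for $t=(1-3\delta/4)\log N/\gamma^\circ$ and $g$ close enough to $\gamma^\circ$. With high probability, the run has ended by that time.

It remains to check that the next round is tame. By (17), the updated base measure gives mass $1-o(1)$ to every $U_\epsilon$. Before stopping, clusters open at rate $O(\alpha)$, so each run ends with at most $(1+\alpha)\log^2N$ clusters with high probability. Since
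$$\sum_{l=1}^N\frac{\alpha'}{\alpha'+l-1}\ge\frac{\min(\alpha',N)}2,$$
the updated concentration $\alpha'$ is at most $2(1+\alpha)\log^2N$. Induction over the $K$ rounds proves the first claim.

By exchangeability, user $u$ belongs to the large cluster in all $B$ final runs with high probability. The second claim then follows from (17). ∎
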